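# One round of signals is as good as interaction for almost ex post stable matching with independent utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Before a labor market clears, its participants spend messages and interviews to learn whom they should match with. We ask how much is lost by confining this process to one round of signals. We consider two-sided markets with $n$ agents in which utilities are independent across ordered pairs and have known laws, with post-interview utilities atomless. Suppose that some fully interactive protocol spends $k\ge1$ bits and interviews per agent and reaches a matching that is stable for the post-interview utilities once a vanishing fraction of agents is removed. We prove that one simultaneous round of $d$ signals per agent can do the same whenever $d/k\to\infty$. An explicit functional of the market determines the required budget.

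The result extends to interim stability if interviews never raise a utility and confirm it with probability bounded away from zero. In such markets $\omega(\sqrt n)$ signals always suffice, and the order $\sqrt n$ is optimal. The extension can fail if interviews may raise utilities. Finally, for evenly spaced public qualities, uniform scores and uniform shocks of size $\sigma\le1$, the threshold for almost interim stability is $\min\{1/\sigma,n^{1/3}\}$, both for one round of signals and for arbitrary protocols.

## 1 Introduction

Applicants to many medical residencies may send a limited number of signals, which programs use to choose whom to interview. Allman, Ashlagi, Saberi and Yu (2025) developed a theory of this practice. In random markets with a bounded number of tiers, they show that a slowly growing number of signals nearly clears the market if the right side sends them. They also show that other natural rules can fail.

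Their work leaves two basic questions. How many signals does a given market need? Could a more elaborate process, with many rounds and adaptive interviews, manage with much less? Their conclusion proposes richer vertical heterogeneity and repeated rounds for further study. This paper addresses both questions market by market, with no tier structure.

### 1.1 Model overview

Each agent privately observes a pre-interview utility for every potential partner. An interview reveals the pair's post-interview utilities. Different ordered pairs are independent, but each may have its own law, so public quality, geography and unequal side sizes are all allowed.

In a *cutoff mechanism*, each agent sends at most $d$ signals, all at once, and signaled pairs interview. Each agent then ranks the interviewed partners above a personal cutoff, and a clearinghouse computes a stable matching of these lists. The benchmark is a *protocol* with unlimited rounds, charged one unit per bit and per interview.

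*Ex post* stability evaluates every pair by its post-interview utilities. *Interim* stability evaluates pairs that did not interview by their pre-interview utilities. In both cases, "almost" permits the removal of $o(n)$ agents.

### 1.2 Contributions

**Theorem (Informal).** *Consider markets with independent utilities and known laws.*

- *If a protocol is almost ex post stable at cost $k\ge1$ per agent, then so is a cutoff mechanism with any budget $d=\omega(k)$.*
- *If interviews never raise utilities and confirm them with probability $\Omega(1)$, the same holds for interim stability. In this case $d=\omega(\sqrt n)$ always suffices.*
- *In some markets where interviews raise utilities, two rounds give almost interim stability with two signals per agent, while one round needs $\Omega(\sqrt n/\log n)$.*
- *With evenly spaced qualities, uniform scores and uniform shocks of size $\sigma\le1$, the threshold for almost interim stability is $\min\{1/\sigma,n^{1/3}\}$.*

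The proof also identifies who should signal. Without shocks, it is the member of each pair who is less likely to want the other. This is a pair-by-pair form of short-side signaling.

All results assume that agents follow the mechanism. The general theorem shows that suitable cutoffs exist, and does not compute them efficiently.

### 1.3 Literature review

**Signals and interviews.** Allman et al. (2025) analyze specific signaling rules, with untruncated rank lists, for both almost and perfect interim stability. Ashlagi et al. (2025) and Babaioff, Gil and Romm (2026) schedule interviews when pre-interview utilities are public. Cole and Jangir (2025) bound match rates and utilities under a distributed interview rule. The continuous-quality model comes from Lee (2016), whose empty-rectangle argument we use. Agarwal and Cole (2023) found the $n^{-1/3}$ scale of utility losses in that model, which anticipates our upper bound there when shocks are absent.

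**Communication and interaction.** Stable matching needs a linear number of bits per agent in the worst case (Segal, 2007; Gonczarowski et al., 2015). Segal also characterizes minimal certificates of stability by budget sets. The closest work to ours is Ashlagi, Braverman, Kanoria and Shi (2020). They reach exact stability with about $\sqrt n$ bits per agent in separable markets, using many rounds. They also give a $\sqrt n$ lower-bound example and a two-round protocol for tiered markets. We ask only for almost stability, and obtain optimality of one round in each individual market. For worst-case inputs, by contrast, interaction is needed even for approximate matching (Dobzinski, Nisan and Oren, 2014; Alon et al., 2015).

**Methods.** Combining Hellinger distance with the product structure of protocols goes back to Bar-Yossef et al. (2004). Lemma 5 is a relative of the distributed data processing inequality of Braverman et al. (2016). Lemma 6 is a container lemma in the spirit of Kleitman and Winston (1982), proved by sampling as in Arora, Karger and Karpinski (1995).

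### 1.4 Notation and paper organization

Logarithms are natural, and constants in $O(\cdot)$ are absolute. We write $\mathrm{KL}$ for relative entropy and $h(Q,P)=\int(\sqrt{dQ}-\sqrt{dP})^2$. Recall that $h\le\mathrm{KL}$ and that $\sqrt h$ is a metric. For a graph $G$, deleting the vertices in $R$ gives $G-R$.

Section 2 gives the model, Section 3 the results and Section 4 a proof sketch. Complete proofs are in the appendices.

## 2 Model setup and key concepts

There are $n$ agents, divided into applicants and firms. For $v,w$ on opposite sides, $Y_{vw}$ and $X_{vw}$ are the pre- and post-interview utilities of $v$ for $w$. Agent $v$ initially sees only $(Y_{vw})_w$. Being unmatched has utility $0$. The following assumption holds throughout.

**Assumption 1 (Independent utilities).** The vectors $(Y_{vw},X_{vw})$ are independent across ordered pairs. Their laws are publicly known, and each $X_{vw}$ is atomless.

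The additive model of Allman et al. with independent scores satisfies this assumption. Exponentiating its utilities makes every partner acceptable.

For a matching $\Phi$, let $u_v$ be the post-interview utility of $v$ for its partner, or $0$ if it has none. A pair $(a,j)$ *blocks ex post* if $X_{aj}>u_a$ and $X_{ja}>u_j$. *Interim* blocking is defined in the same way, with $Y$ replacing $X$ if the pair has not interviewed.

**Definition 1 (Defect).** A *cover* of $\Phi$ is a set of agents that is closed under taking partners, contains every $v$ with $u_v<0$, and meets every blocking pair. The *defect* is the minimum size of a cover. Both notions have an ex post and an interim version. A sequence of outcomes is *almost stable*, in the corresponding sense, if its expected defect is $o(n)$.

**Definition 2 (Protocol).** A coordinator performs a bounded number of operations, each chosen from the public history and a public random seed.

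- *Bit:* one side announces a bit, which may depend on the history and on all of that side's pre-interview utilities.
- *Interview:* the four utilities of a pair become public.
- *Invitation:* the coordinator names an ordered pair $(v,w)$ that has not interviewed, and a Borel set $S$. If $Y_{vw}\in S$, then $v$ signals $w$ and they interview. Otherwise $v$ stays silent.

The coordinator then outputs a matching of interviewed pairs. The *cost* is the number of bits plus the number of interviews. Silence is free.

**Definition 3 (Cutoff mechanism).** A cutoff mechanism with budget $d$ consists of cutoffs $t_v\in[0,\infty]$ and Borel sets $S_{vw}$, all depending only on the laws.

1. Say that $w$ *qualifies* for $v$ if $Y_{vw}\in S_{vw}$. Each agent signals its qualifying partners. If it has more than $d$, it is *over budget* and signals only the first $d$ in a fixed order.
2. A pair interviews if either member signaled the other.
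3. The outcome is any stable matching, with preferences given by $X$, of the graph of interviewed pairs with $X_{aj}>t_a$ and $X_{ja}>t_j$.

A cutoff mechanism can be run by invitations, so it is a protocol of cost at most $dn$.

## 3 Main results and discussions

### 3.1 General markets

**Theorem 1 (Optimality of one round).** *Let $k\ge1$ and $0<\varepsilon<1$. Suppose some protocol has expected cost at most $kn$ and expected ex post defect at most $\varepsilon n$. Then for every integer $d\ge k/\varepsilon$, some cutoff mechanism with budget $d$ has expected ex post defect $O(\varepsilon^{1/5})\,n$.*

The theorem follows from a description of the required budget. For a pair $e=(a,j)$, levels $s,s'\in[0,\infty]$ and real $d\ge1$, define

$$
c_e(s,s')=\inf_{S,S'}\Big\{\frac{\mathbb P(Y_{aj}\in S)+\mathbb P(Y_{ja}\in S')}{d}+\mathbb P(X_{aj}>s,\,Y_{aj}\notin S)\;\mathbb P(X_{ja}>s',\,Y_{ja}\notin S')\Big\}.\tag{1}
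$$

This is a two-person problem in which a signal costs $1/d$ and overlooking a mutual improvement costs $1$.

Given any matching $\Phi$ and an ex post cover $R$, let $\bar u_v=u_v$ outside $R$ and $\bar u_v=\infty$ on $R$. Put

$$
\Gamma(d)=\frac1n\,\mathbb E\min_{(\Phi,R)}\Big\{|R|+\sum_{e=(a,j)}c_e(\bar u_a,\bar u_j)\Big\}.
$$

The minimum is taken with knowledge of all utilities, so no protocol enters this definition.

**Theorem 2 (The required number of signals).**

*(a) A protocol with expected cost $C$ and expected ex post defect $\Delta$ satisfies $n\Gamma(d)\le20\Delta+33C/d$ for every $d\ge1$.*

*(b) For every integer $d\ge1$, some cutoff mechanism with budget $d$ has expected ex post defect $O\big((\Gamma(d)+1/d)^{1/5}\big)\,n$.*

Thus, up to an arbitrarily slowly growing factor, the sufficient budgets are exactly those with $\Gamma(d)\to0$.

**Remark 1 (Which signals are effective).** Suppose $X=Y$, and let $\alpha,\beta$ be the probabilities that $X_{aj}>s$ and $X_{ja}>s'$. We may restrict $S,S'$ to these events. The objective is then bilinear in their probabilities, so

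$$
c_e=\min\{\alpha/d,\ \beta/d,\ \alpha\beta\}.\tag{2}
$$

Either the more selective member signals when interested, or the pair is ignored.

In general, the best $S$ against a given $S'$ is the set on which

$$
\mathbb P(X_{aj}>s\mid Y_{aj})\;\mathbb P(X_{ja}>s',\,Y_{ja}\notin S')>1/d .
$$

With additive independent shocks, both sets can therefore be taken to be thresholds on the pre-interview utility.

### 3.2 Interim stability

**Corollary 1.** *Suppose $\mathbb P(X_{vw}\ge Y_{vw}\mid Y_{vw})\ge p>0$ for all ordered pairs. Then the mechanisms of Theorems 1 and 2 satisfy the same bounds on the interim defect, multiplied by $p^{-2}$. If also $X_{vw}\le Y_{vw}$ always, then the hypothesis of Theorem 1 may be stated for the interim defect.*

Call a sequence of markets *screening* if both conditions hold with a fixed $p$. Markets without shocks are screening.

**Theorem 3 (A universal budget).** *In every sequence of screening markets, and for every $d=\omega(\sqrt n)$, some cutoff mechanism with budget $d$ is almost stable in both senses. In some markets without shocks, no protocol of expected cost $o(n^{3/2})$ is almost stable.*

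An interview that raises utilities can create an interim blocking pair, so it can pay to postpone it. For the next result, a *one-round mechanism* may choose each agent's signals by any rule based on that agent's pre-interview utilities and the seed. Exactly the signaled pairs interview, and any matching rule based on the signals and interviews is allowed.

**Theorem 4 (Failure of one round with positive shocks).** *There are markets with $X\ge Y$ in which two rounds, with one signal per agent in each, give almost interim stability, but no one-round mechanism with $o(\sqrt n/\log n)$ signals per agent does.*

The shock laws in this example vary across pairs.

### 3.3 Market with continuous quality

Let each side have $N$ agents, with public qualities $q=1/N,2/N,\dots,1$. Set

$$
Y_{vw}=1+q_w+B_{vw},\qquad X_{vw}=Y_{vw}+A_{vw}.
$$

The scores are independent, with $B_{vw}$ uniform on $[0,1]$ and $A_{vw}$ uniform on $[-\sigma,\sigma]$. The shock size $\sigma\in[0,1]$ may depend on $N$. All utilities are positive. Put $d_*=\min\{1/\sigma,N^{1/3}\}$.

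**Theorem 5 (Threshold with continuous quality).**

*(a) Every protocol of expected cost $o(d_*N)$ has expected interim defect $\Omega(N)$.*

*(b) If $d=\omega(d_*)$, some cutoff mechanism with budget $d$, in which only applicants signal, is almost interim stable.*

With finitely many tiers, a slowly growing budget works even without shocks. With continuous quality, polylogarithmically many signals work only if $\sigma\ge1/\mathrm{polylog}\,N$, and interaction does not change this.

## 4 Proof sketch using cutoffs

**From protocols to levels.** After a protocol stops, reveal the remaining pairs one at a time. A cheap protocol has changed their laws only a little. If few of them block, then $\sum_e c_e$ is small at the realized utilities.

**From levels to cutoffs.** Realized utilities depend on everyone's private information, while cutoffs must be fixed in advance. We construct a deterministic family of $e^{o(n)}$ cheap cutoff vectors. Every cheap vector of levels dominates one of them in almost all coordinates.

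**From a rare event to a typical one.** Some fixed member of the family therefore nearly clears the market with probability $e^{-o(n)}$. One agent's preferences change the number of unmatched agents by at most two. By concentration, the same cutoffs nearly clear the market in expectation.

## 5 Conclusion

With independent utilities and known laws, one round of signals attains the optimal order of cost for almost ex post stability, up to an arbitrarily slowly growing factor. Efficient computation of the cutoffs, incentives to follow them, and a counterpart for perfect stability remain open.

## A Preliminary facts

In a bipartite graph $G$ with strict preferences, all stable matchings leave the same set $U(G)$ unmatched (McVitie and Wilson, 1970).

**Lemma 1.** *For every agent $v$, the sets $U(G)$ and $U(G-v)$ differ in exactly one agent.*

*Proof.* Run deferred acceptance with $v$'s side proposing, and insert $v$ last. The resulting rejection chain ends when one proposer exhausts its list or one previously unmatched receiver accepts. ∎

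We also use McDiarmid's (1989) inequality. If $Z$ is a function of $n$ independent inputs, each of which can change it by at most $2$, then

$$
\mathbb P(Z\le\mathbb EZ-x)\le e^{-x^2/(2n)}\qquad(x\ge0).\tag{3}
$$

Write $\alpha_{vw}(s)=\mathbb P(X_{vw}>s)$. This function is continuous on $[0,\infty]$ and vanishes at $\infty$.

**Lemma 2.** *The function $c_e$ is continuous, nonincreasing in each argument, and at most $1/d$. Moreover,*

$$
\alpha_{aj}(s)\alpha_{ja}(s')/d\ \le\ c_e(s,s')\ \le\ \alpha_{aj}(s)\alpha_{ja}(s'),\tag{4}
$$

$$
|c_e(s,s')-c_e(s,s'')|\le\alpha_{aj}(s)\,|\alpha_{ja}(s')-\alpha_{ja}(s'')|.\tag{5}
$$

*Proof.* For fixed $S,S'$, the objective in (1) is monotone and satisfies (5) and its mirror image. These properties pass to the infimum and give continuity. The choices $(\mathbb R,\emptyset)$ and $(\emptyset,\emptyset)$ give the two upper bounds. A union bound shows that $\alpha_{aj}(s)\alpha_{ja}(s')$ is at most $\mathbb P(Y_{aj}\in S)+\mathbb P(Y_{ja}\in S')$ plus the product in (1). This gives the lower bound. ∎

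## B Analysis for interactive protocols

Fix a protocol with expected cost $C$. All bounds in this appendix are linear in expectations, so we may fix the seed.

For the analysis, follow the protocol by an *audit*, which reveals the uninterviewed pairs one at a time in a fixed order. Let $P_i$ be the law of $(Y_i,X_i)$ for an ordered pair $i$. If $i$ is an orientation of an audited pair, let $Q_i$ be its conditional law just before that pair is revealed.

Regard each revelation of a pair as two steps, one for each side. We use two facts.

**(F1)** Given the history, the data of the two sides are independent, and each step changes the conditional law of only one side. This follows by induction, since each step reveals a function of the history and one side's data.

**(F2)** The conditional law of $X_i$ given $Y_i$ is the same under $Q_i$ as under $P_i$. Indeed, the earlier history depends on $(Y_i,X_i)$ only through $Y_i$.

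**Lemma 3.** *Summing over both orientations of all audited pairs, $\mathbb E\sum_i h(Q_i,P_i)\le8C$.*

*Proof.* Compare the real process with a *coin process*, in which every bit is replaced by an independent fair coin. The complete history, audit included, is equivalent to the utilities together with the bit string. The utilities have the same law in both processes. Given the utilities, the coin process produces the real bit string with probability $2^{-\#\text{bits}}$. So the relative entropy of the real history with respect to the coin history is $(\log2)\,\mathbb E[\#\text{bits}]$.

Let $L_i$ be the union of the sets in the invitations for $i$ that have so far been met with silence. Let $P_i^*$ be $P_i$ conditioned on $Y_i\notin L_i$. Between operations of the coin process, the unrevealed ordered pairs are independent with laws $P_i^*$.

Expand the relative entropy by the chain rule. Every step contributes a nonnegative amount. An audited pair contributes $\mathrm{KL}(Q_i\|P_i^*)$ for each orientation. Consider an invitation that produces a signal with conditional probability $r$ in the real process and $r^*$ in the coin process. By the variational formula for relative entropy, it contributes at least

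$$
-r-\log(1-r^*+r^*/e)\ \ge\ r^*/2-r .
$$

Every signal leads to an interview, so $\mathbb E\sum r\le\mathbb E[\#\text{interviews}]$. Hence

$$
\mathbb E\sum_i\mathrm{KL}(Q_i\|P_i^*)+\tfrac12\,\mathbb E\sum r^*\le C .
$$

An invitation for $i$ increases $P_i(Y_i\in L_i)$ by at most $r^*$. Also,

$$
h(P_i^*,P_i)=2-2\sqrt{1-P_i(Y_i\in L_i)}\le2P_i(Y_i\in L_i).
$$

Therefore $h(Q_i,P_i)\le2\,\mathrm{KL}(Q_i\|P_i^*)+4P_i(Y_i\in L_i)$. Summing proves the lemma. ∎

Let $c_e^0$ denote (1) with $Y$ in place of $X$. It is given by (2), with pre-interview tail probabilities.

**Lemma 4.** *If the protocol has expected ex post defect $\Delta$, then its output has an ex post cover $R$ with*

$$
\mathbb E\Big[|R|+\sum_{e\cap R=\emptyset}c_e(u_a,u_j)\Big]\le20\Delta+33C/d .
$$

*The same holds for interim defects and covers, with $c_e^0$ in place of $c_e$.*

*Proof.* The utilities $u_v$ are public when the protocol stops. Build a matching $M$ greedily, scanning first the interviewed pairs and then the audited ones. A pair is *open* at its turn if both members have nonnegative utility and neither is yet in $M$. Add it to $M$ if it is open and blocks.

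Let $R$ consist of the agents in $M$, the agents with negative utility, and their partners in the output. Then $R$ is a cover. Every cover meets each pair of $M$ and contains each agent with negative utility. Hence $\mathbb E|M|\le\Delta$ and $\mathbb E|R|\le4\Delta$.

By (F1), an open audited pair $e$ blocks with conditional probability

$$
b_e=Q_{aj}(X_{aj}>u_a)\,Q_{ja}(X_{ja}>u_j).
$$

The sum of $b_e$ over these pairs has expectation at most $\mathbb E|M|$.

For each orientation $i$, let $f_i$ be the density of the absolutely continuous part of the law of $Y_i$ under $Q_i$, relative to its law under $P_i$. Put $S_i=\{f_i<1/4\}$. Then $P_i(Y_i\in S_i)\le4h(Q_i,P_i)$, and by (F2),

$$
P_i(X_i>s,\,Y_i\notin S_i)\le4\,Q_i(X_i>s).
$$

Using these sets in (1) gives

$$
c_e(u_a,u_j)\le\frac4d\big(h(Q_{aj},P_{aj})+h(Q_{ja},P_{ja})\big)+16\,b_e .
$$

Every pair outside $R$ was open at its turn. By Lemma 3, the audited ones contribute at most $32C/d+16\Delta$ in expectation. The interviewed ones contribute at most $C/d$.

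For the interim version, replace $X$ by $Y$ on audited pairs. ∎

**Lemma 5.** *Let $0<\rho\le1/4$. For each pair $(a,j)$ in a fixed collection, let $E_{aj}$ and $E_{ja}$ be events of probability $\rho$, determined by $Y_{aj}$ and $Y_{ja}$ respectively. Call the pair a* coincidence *if both occur. The expected number of interviewed coincidences is at most $144\rho C$.*

*Proof.* Fix a pair. Let $x$ and $y$ be the conditional probabilities of its two events given the history, divided by $\rho$. These are martingales starting at $1$. By (F1), they never move at the same step, and the conditional probability of a coincidence is $\rho^2xy$.

Let $T$ be the first time during the protocol at which $\max(x,y)\ge4$, with $T=\infty$ if there is none. An interviewed coincidence has $T<\infty$. At time $T$ the smaller of $x,y$ is below $4$, and $z\le2(z-2)$ for $z\ge4$. So the probability of an interviewed coincidence is at most

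$$
\rho^2\,\mathbb E[x_Ty_T;\,T<\infty]\le8\rho^2\,\mathbb E\big[(x_T-2)_++(y_T-2)_+;\,T<\infty\big].
$$

Let $\tau$ be the end of the protocol if the pair was interviewed, and the moment before its audit otherwise. By convexity and optional stopping, the last expectation is at most $\mathbb E[(x_\tau-2)_++(y_\tau-2)_+]$.

If the pair was interviewed, $\rho(x_\tau-2)_+\le1$. Otherwise,

$$
\rho(x_\tau-2)=Q_{aj}(E_{aj})-2P_{aj}(E_{aj})\le2h(Q_{aj},P_{aj}).
$$

The same bounds hold for $y$. Summing over pairs and applying Lemma 3 gives $8\rho(2C+16C)$. ∎

## C Analysis for cutoff mechanisms

### C.1 A small family of cutoff vectors

Put $\psi_e=d\,c_e\in[0,1]$. For $t\in[0,\infty]^n$, let $\Psi(t)=\sum_e\psi_e(t_a,t_j)$.

**Lemma 6.** *For $\lambda\ge1$ and $K\ge2$, there is a finite family $\mathcal T\subset[0,\infty]^n$, depending only on the laws and on $d,\lambda,K$, with the following properties.*

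1. *Every $t\in\mathcal T$ has $\Psi(t)\le\lambda K^3n$.*
2. *For every $u\in[0,\infty]^n$ with $\Psi(u)\le\lambda n$, some $t\in\mathcal T$ has $t_v\le u_v$ for all but $42n/K$ agents.*
3. *$\log|\mathcal T|=O\big(n\log(d\lambda K)/(\lambda K^2)\big)$.*

*Proof.* We first fix a vector $s$ with $\Psi(s)\le8\lambda K^3n$. We construct a family $\mathcal T(s)$ that satisfies 1 and 3, and that satisfies 2 with $21n/K$ exceptions for vectors $u\ge s$. Let such a $u$ be given.

*Rounding.* For a firm $j$, set $g_j(x)=d\sum_a\alpha_{aj}(s_a)\alpha_{ja}(x)$. By (4), $\sum_jg_j(s_j)\le d\,\Psi(s)$. For each integer $0\le r\le\lceil g_j(s_j)\rceil$, define

$$
x_{j,r}=\min\{x\ge s_j:\ g_j(x)\le r\}.
$$

There are at most $10d\lambda K^3n$ labels $(j,r)$ in total.

Let $r_j=\lceil g_j(u_j)\rceil$ and $\tilde u_j=x_{j,r_j}$. Then $\tilde u_j\le u_j$ and $g_j(\tilde u_j)\le g_j(u_j)+1$. By (5) and $u_a\ge s_a$,

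$$
\sum_e\psi_e(u_a,\tilde u_j)\le\lambda n+n\le2\lambda n.\tag{6}
$$

*Sampling.* Put each firm in a set $F$ independently with probability $\theta=1/(\lambda K^2)$. Define the applicants' cutoffs and then the firms' cutoffs by

$$
t_a=\min\Big\{x:\sum_{j\in F}\psi_{aj}(x,\tilde u_j)\le1\Big\},\qquad
t_j=\min\Big\{x:\sum_a\psi_{aj}(t_a,x)\le\lambda K^3\Big\},
$$

with minima over $[0,\infty]$. Then $\Psi(t)\le\lambda K^3n$, and $t$ is determined by the labels $\{(j,r_j):j\in F\}$.

If $t_a>u_a$, then $\sum_{j\in F}\psi_{aj}(u_a,\tilde u_j)>1$. By (6) and Markov's inequality, the expected number of such applicants is at most $2\theta\lambda n\le n/K$.

To count firms, put $D_a(x)=\sum_j\psi_{aj}(x,\tilde u_j)$. For $0<y<D_a(0)$, choose $x_y$ with $D_a(x_y)=y$. If $D_a(t_a)>y$, then $t_a<x_y$, so the sampled sum at $x_y$ is at most $1$. That sum has independent terms in $[0,1]$ and mean $\theta y$. Since $1-e^{-z}\ge z/2$ on $[0,1]$, the exponential Markov inequality gives

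$$
\mathbb P\big(D_a(t_a)>y\big)\le e^{1-\theta y/2}.
$$

Integrating over $y$ yields $\mathbb ED_a(t_a)\le6\lambda K^2$.

A firm with $t_j>u_j$ has $t_j>\tilde u_j$, and hence $\sum_a\psi_{aj}(t_a,\tilde u_j)>\lambda K^3$. Over all firms, these sums add up to $\sum_aD_a(t_a)$. So the expected number of such firms is at most $6n/K$.

By Markov's inequality, some $F$ has $|F|\le3\theta n$ and at most $21n/K$ exceptions. Let $\mathcal T(s)$ consist of the vectors $t$ generated by all sets of at most $3\theta n$ labels with distinct firms. The usual bound on binomial sums gives

$$
\log|\mathcal T(s)|\le3\theta n\log(10d\lambda^2K^5).
$$

*Iteration.* Let $K_i=2^iK$, and choose $I\ge0$ with $8\lambda K_I^3\ge n$. Start from $s=0$, which has $\Psi(s)\le n^2$. Apply the construction with $K_I,K_{I-1},\dots,K_0$ in turn, using each output as the next $s$. This is valid because $K_{i+1}^3=8K_i^3$.

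After each step, replace $u$ by $\max(u,t)$. This does not increase $\Psi(u)$. In total, at most $\sum_i21n/K_i\le42n/K$ coordinates change. Let $\mathcal T$ be the set of all possible final outputs. Summing the logarithms of the family sizes over $i$ gives property 3. ∎

### C.2 Proof of Theorem 2

Part (a) follows from Lemma 4, because $c_e$ vanishes when either level is infinite.

For (b), put $\varepsilon=\Gamma(d)+1/d$. If $\varepsilon>1/16$, the bound is trivial. If $d\ge n$, everyone can signal everyone, with zero cutoffs. So assume $\varepsilon\le1/16$ and $d<n$, which implies $n>1/\varepsilon$.

Apply Lemma 6 with $\lambda=2\varepsilon d$ and $K=\varepsilon^{-1/4}$. Since $d\le\lambda/\varepsilon$,

$$
\log|\mathcal T|=O\big(n\sqrt\varepsilon\log(1/\varepsilon)\big),\qquad
\sum_ec_e(t_a,t_j)\le2\varepsilon^{1/4}n\quad\text{for all }t\in\mathcal T.\tag{7}
$$

**Choosing the cutoffs.** Let $G_t$ be the graph of all pairs with $X_{aj}>t_a$ and $X_{ja}>t_j$. For a graph $G$, let $Z_t(G)$ count the agents of $U(G)$ with $t_v>0$. By Lemma 1, deleting an agent changes $Z_t$ by at most $1$. Changing one agent's utilities therefore changes $Z_t(G_t)$ by at most $2$.

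With probability at least $1/2$, the minimum defining $\Gamma(d)$ is at most $2\varepsilon n$. On this event, take a minimizer $(\Phi,R)$. Then $\Psi(\bar u)\le\lambda n$, so Lemma 6 supplies some $t\in\mathcal T$. Add its exceptional agents and their partners to $R$. This gives a set $R'$ with

$$
|R'|\le z:=2\varepsilon n+84\varepsilon^{1/4}n .
$$

Outside $R'$ we have $u_v\ge t_v$. Almost surely no post-interview utility equals a coordinate of a vector in $\mathcal T$, so the remaining matched pairs belong to $G_t$. They form a stable matching of $G_t-R'$, in which every unmatched agent has cutoff $0$. Hence $Z_t(G_t)\le z$.

It follows that some fixed $t\in\mathcal T$ satisfies $\mathbb P(Z_t(G_t)\le z)\ge1/(2|\mathcal T|)$. By (3) and (7),

$$
\mathbb EZ_t(G_t)\le z+\sqrt{2n\log(2|\mathcal T|)}=O(\varepsilon^{1/5})\,n.\tag{8}
$$

**Choosing the signals.** Use this $t$. By (7), we can choose the sets $S_{vw}$ so that the objectives in (1) sum to at most $3\varepsilon^{1/4}n$.

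Let $R_0$ contain all over-budget agents. Also put in $R_0$ the applicant of each pair of $G_t$ in which neither member qualifies for the other. By Markov's inequality, the first terms of (1) bound the expected number of agents of the first kind. The second terms bound the expected number of the second kind. Thus $\mathbb E|R_0|\le3\varepsilon^{1/4}n$.

Let $G'$ be the graph of interviewed pairs in $G_t$. Since $G'-R_0=G_t-R_0$,

$$
Z_t(G')\le Z_t(G_t)+2|R_0| .
$$

Take any stable matching of $G'$. Remove $R_0$, its partners, and the unmatched agents with positive cutoffs. Every remaining agent has $u_v\ge t_v$. A remaining ex post blocking pair would therefore lie in $G_t-R_0$, and hence in $G'$, contradicting stability. So the defect is at most $Z_t(G_t)+4|R_0|$, and (8) completes the proof. ∎

### C.3 Proofs of Theorem 1 and Corollary 1

Under the hypotheses of Theorem 1, Theorem 2(a) gives $\Gamma(d)+1/d\le54\varepsilon$. Theorem 2(b) then gives the conclusion.

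For Corollary 1, the first assumption implies

$$
\mathbb P(Y_i>s,\,Y_i\notin S)\le p^{-1}\,\mathbb P(X_i>s,\,Y_i\notin S).
$$

Consider the pairs with both pre-interview utilities above the cutoffs and neither member qualifying. Their expected number is at most $3\varepsilon^{1/4}n/p^2$, with $\varepsilon$ as in C.2. Add their applicants, with partners, to the cover constructed there. An uninterviewed interim blocking pair outside that cover must be one of these pairs, so the enlarged set is an interim cover.

If $X\le Y$, every ex post blocking pair is also an interim blocking pair. The ex post defect is then at most the interim defect. ∎

## D Analysis for interim stability

### D.1 Proof of Theorem 3

**Upper bound.** Put $W(u)=\sum_e\alpha_{aj}(u_a)\alpha_{ja}(u_j)$. By (4), this is $\Psi(u)$ for $d=1$. Call $u$ *empty* if $G_u$ has no edge. Raising coordinates preserves emptiness, and a fixed $u$ is empty with probability at most $e^{-W(u)}$.

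*Claim.* Fix $s$ with $W(s)\le Dn$. With probability at least $1-e^{-2n}$, every empty $u\ge s$ has $W(u)\le(4+\log(2D+1))\,n$.

To prove this, let $g_v(x)=\sum_w\alpha_{vw}(x)\alpha_{wv}(s_w)$. Raise each $u_v$ to the largest $x\in[0,\infty]$ with $g_v(x)=\lfloor g_v(u_v)\rfloor$. This lowers $W$ by at most $n$ in total. The rounded vector is determined by $n$ nonnegative integers with sum at most $2Dn$, so there are at most $(e(2D+1))^n$ possibilities. A union bound over them proves the claim.

Now let $\lambda$ exceed a large absolute constant. Lemma 6 with $d=1$ and $K=\lambda$ gives at most $e^n$ vectors $t$, each with $W(t)\le\lambda^4n$. Apply the claim to all of them. With probability at least $1-e^{-n}$, every empty $u$ with $W(u)\le\lambda n$ can then be raised in at most $42n/\lambda$ coordinates to reach

$$
W(u)\le\big(4+\log(2\lambda^4+1)\big)n\le\lambda n/2 .
$$

Fix a large constant $L$, and repeat this for $\lambda=2^IL,\dots,2L$, where $I=\lceil\log_2n\rceil$. With probability $1-o(1)$, every empty vector can be raised in at most $42n/L$ coordinates to reach $W\le Ln$.

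The utility vector of a stable matching of $G_0$ is empty. Let $R$ consist of its raised coordinates and their partners, so that $W(\bar u)\le Ln$. In a screening market, taking $S=(s,\infty)$ and $S'=\emptyset$ in (1), or the mirror choice, shows that

$$
c_e\le\frac{\min(\alpha_{aj},\alpha_{ja})}{pd}\le\frac{\sqrt{\alpha_{aj}\alpha_{ja}}}{pd}.
$$

By Cauchy–Schwarz,

$$
\Gamma(d)\le\frac{84}{L}+\frac{\sqrt{Ln}}{pd}+o(1).
$$

Since $L$ is arbitrary, $\Gamma(d)\to0$ when $d=\omega(\sqrt n)$. Now apply Theorem 2(b) and Corollary 1.

**Lower bound.** Take $m$ agents on each side, with $X=Y$ uniform on $[\rho-1,\rho]$ and $\rho=20/\sqrt m$. With high probability, any $m/10$ applicants and $m/10$ firms include a mutually acceptable pair with different indices. Indeed, the failure probability is at most

$$
4^m\exp\big(-\rho^2(m^2/100-m)\big)=o(1).\tag{9}
$$

By Lemma 5, a protocol of expected cost $o(m^{3/2})$ interviews $o(m)$ mutually acceptable pairs with high probability. Outside a cover, only such pairs are matched. A cover of size $o(m)$ would leave $m/10$ unmatched agents on each side, and these include a blocking pair. ∎

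### D.2 Proof of Theorem 4

Let $4$ divide $m$. There are *ordinary* applicants $a_1,\dots,a_m$ and firms $j_1,\dots,j_m$, and $3m/4$ *reserve* agents on each side. Independently in each direction, utilities are as follows.

- Between $a_i$ and $j_i$: $X=Y$ equals $2$ or $-1$ with equal probability.
- Between other ordinary agents: $X=Y$ equals $1$ with probability $\rho=20/\sqrt m$, and $-1$ otherwise.
- Between an ordinary agent and a reserve: $Y=-1$ and $X=3$.
- Between reserves: $X=Y=-1$.

For each ordered pair, add one independent uniform $[0,1/10]$ variable to both utilities.

**Two rounds.** First each $a_i$ signals $j_i$. Then the members of pairs that were not mutually acceptable signal distinct reserves, while reserves last. Match the successful pairs. In expectation, all but $O(\sqrt m)$ ordinary agents get utility at least $2$. After removing the other ordinary agents, no interim blocking pair remains.

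**One round.** Let $H$ be the graph of interviews between ordinary applicants and reserve firms. Then $U(H)$ contains at least $m/4$ applicants, and it is independent of the ordinary firms' utilities. So with high probability, at least $m/9$ applicants $a_i\in U(H)$ are unacceptable to $j_i$.

Let $R$ be an interim cover of the output. Edges of $H$ give both members utility at least $3$, and their other options give less. Hence the output restricts to a stable matching of $H-R$. By Lemma 1, at least $m/9-|R|$ ordinary applicants $a_i$ outside $R$ are matched neither to a reserve nor to $j_i$. The symmetric statement holds for firms.

If one of these agents is matched, it belongs to a mutually acceptable ordinary pair with different indices. The mechanism is a protocol of cost $O(dn\log n)=o(m^{3/2})$. By Lemma 5, it interviews only $o(m)$ such pairs with high probability. If $|R|=o(m)$, at least $m/10$ ordinary agents on each side are therefore unmatched and outside $R$. By (9), they include a blocking pair with high probability, a contradiction. ∎

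## E Analysis for the market with continuous quality

### E.1 Proof of Theorem 5(a)

Let $C$ be the expected cost and $\Delta$ the expected interim defect. We show that $\Delta+C/d_*=\Omega(N)$.

All utilities are positive, so an unmatched applicant and an unmatched firm always block. Hence at least $N-|R|$ matched pairs lie outside any cover $R$. In particular $\Delta+C\ge N$, which suffices if $d_*<4000$.

Otherwise put $\rho=1000/d_*\le1/4$. Then $\sigma\le\rho/1000$ and $\rho^3N\ge10^9$. Take the interim cover $R$ of Lemma 4, with $d=1/\rho$. Let $J$ count the matched pairs with $B_{aj},B_{ja}>1-\rho$. We claim that in every realization,

$$
|R|+J+\sum_{e\cap R=\emptyset}c_e^0(u_a,u_j)\ge N/3.\tag{10}
$$

Lemmas 4 and 5 then give $20\Delta+177\rho C\ge N/3$, as required.

To prove (10), suppose $|R|+J<N/3$. At least $2N/3$ matched pairs outside $R$ have a member whose score for its partner is at most $1-\rho$. By symmetry, assume that this member is the applicant in $m\ge N/3$ pairs. Represent each of these pairs by the point $(x,y)=(q_a,q_j)$. Its utilities satisfy

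$$
u_a\le2+y-\rho+\sigma,\qquad u_j\le2+x+\sigma .
$$

Take two such pairs $(a,j)$ and $(a',j')$ with $|y-y'|\le\rho/2$ and $x'\ge x+\rho/100$. The prior probability that $Y_{a'j}$ exceeds the level $u_{a'}$ is at least $\rho/2-\sigma\ge\rho/4$. The prior probability that $Y_{ja'}$ exceeds the level $u_j$ is at least $\rho/100-\sigma\ge\rho/200$. By (2), the pair $(a',j)$ contributes at least $\rho^2/800$ to (10).

Divide the range of $y$ into at most $3/\rho$ intervals of length at most $\rho/2$. By Cauchy–Schwarz, at least $\rho m^2/3\ge\rho mN/9$ ordered pairs of points share an interval. At most $m(\rho N/50+1)\le\rho mN/25$ ordered pairs have $|x-x'|<\rho/100$. This leaves at least $\rho N^2/100$ unordered pairs, and they give distinct pairs $(a',j)$. Their total contribution is at least $\rho^3N^2/80000\ge N$, which proves (10). ∎

### E.2 Proof of Theorem 5(b)

Choose an integer $\ell$ such that $\eta=\ell/N\to0$ and $g=\eta^3N\to\infty$, with $g=o(d/d_*)$. Divide the agents into blocks with qualities in $(b,b+\eta]$, for $b=0,\eta,2\eta,\dots$. Each complete block has $\ell$ agents per side. The $o(N)$ leftover agents get infinite cutoffs and send no signals. Applicants signal only within their block. Call a pair *good* if the firm qualifies for the applicant and both post-interview utilities exceed the cutoffs.

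**Case 1: $\sigma\ge4\eta$.** Here $d_*=1/\sigma$. Give the block the cutoff $2+b+\eta$. A pre-interview utility can exceed this cutoff only for a partner in a higher block. So no pair has both pre-interview utilities above the cutoffs.

Let $j$ qualify for $a$ if $B_{aj}>1-\eta^2/\sigma$. An applicant has $gd_*=o(d)$ qualifying firms in expectation. A qualifying pair is good if both shocks exceed $\sigma/2$ and $B_{ja}>1-\sigma/4$. So each pair in the block is good with probability at least $\eta^2/64$.

**Case 2: $\sigma<4\eta$.** Here $d_*\ge1/(4\eta)$. Give the block the cutoff $2+b$. A pair with both pre-interview utilities above the cutoffs must then lie within one block.

Let $j$ qualify for $a$ if $Y_{aj}>2+b$. An applicant has at most $\ell\eta\le4gd_*=o(d)$ qualifying firms in expectation. Two agents in the block with qualities at least $b+\delta\eta$ form a good pair with probability at least $\delta^2\eta^2/4$.

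**Both cases.** By Markov's inequality, the expected number of over-budget applicants is $o(N)$. Fix $\delta\in(0,1)$ and a block, and set aside its agents of quality below $b+\delta\eta$. The remaining pairs are good independently, each with probability at least $\delta^2\eta^2/64$. The probability that some $\delta\ell$ remaining applicants and $\delta\ell$ remaining firms span no good pair is at most

$$
4^\ell\exp(-\delta^4g\ell/64)=o(1).
$$

A good pair whose applicant is within budget cannot have both members unmatched. The block is balanced, and matches stay inside it. So, outside the event above, each side of the block has at most $2\delta\ell$ unmatched agents, plus the number of over-budget applicants in the block. Since $\delta$ is arbitrary, the expected number of unmatched agents is $o(N)$.

Remove the unmatched agents, the over-budget applicants and their partners. Every remaining agent is above its cutoff. An interviewed pair of remaining agents cannot block, by stability. An uninterviewed blocking pair would have both pre-interview utilities above the cutoffs. In Case 1 there is no such pair, and in Case 2 it would have been signaled. The expected interim defect is therefore $o(N)$. ∎
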